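\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfh}{\mathsf{h}}
\newcommand{\sfz}{\mathsf{z}}
\DeclareMathOperator{\mspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Stability-Preserving Interpolation of Structured\\
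Parametric Bilinear Systems and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that structured interpolation of parametric bilinear systems can
preserve stability without a quadratic Lyapunov function, dissipativity or
small bilinear terms. We consider differential and delay equations of any order,
with uniformly invertible mass matrix, that are stable uniformly over all
parameters and all inputs from a given bounded set. Any prescribed trial and
test spaces can be enlarged, after appending decoupled states to the system if
necessary, so that the projected model is stable for the same parameters and
inputs. Its time-domain error is bounded by a multiple of the product of two
best approximation errors. For a fixed structure and fixed coefficient bounds,
the order grows by a factor of at most $\exp(O(\kappa\log^{2}\kappa))$, where
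$\kappa$ is the stability constant. This factor does not depend on the
state dimension or the interpolation points, and it is polynomial in $\kappa$
for linear systems. We deduce a time-domain error bound for a greedy choice of
frequency and parameter points. Finally, we construct bilinear systems for
which every stable matrix-interpolatory projection, at any points, needs a
factor $\exp(\Omega(\kappa/\log\kappa))$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A reduced-order model of a parametric bilinear system is meant to be simulated
for many parameter values and for inputs that are not known in advance. Typical
full-order models are mechanical systems
\begin{equation}\label{eqn:mech}
  M(\mu)\ddot x+D(\mu)\dot x+K(\mu)x
  =\sum_{j}\big(N_{\mathrm p,j}(\mu)x+N_{\mathrm v,j}(\mu)\dot x\big)u_j+B(\mu)u
\end{equation}
and time-delay systems
\begin{equation}\label{eqn:delay}
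  \dot x(t)=A(\mu)x(t)+A_{\mathrm d}(\mu)x(t-1)+Nx(t)u(t)+Bu(t).
\end{equation}
Building on~\cite{BauBBG11,BeaG09,BenGW21a,RodGB18}, Benner, Gugercin and
Werner~\cite{BenGW21} gave subspace conditions under which a projection of such
a system keeps its form and interpolates its subsystem transfer functions,
together with their parameter sensitivities. They close by asking how the
interpolation points should be chosen to make the error small.

A more basic difficulty stands in the way of a general answer. The subspace
conditions do not make the reduced model stable, and an unstable model can have
unbounded error however well its transfer functions are matched. The usual
remedy needs a quadratic certificate. If $x^{\herm}Xx$ is a strict Lyapunov
function of a first-order system for all parameters and inputs, then the test
basis $W=XV$ preserves stability; see~\cite{CasLE12} for the linear case. The a
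priori error bounds for balanced truncation of switched and bilinear systems
in~\cite{PetWL13,Red18} also assume solutions of quadratic Lyapunov
inequalities. However, a system can be stable under arbitrary switching and have
no common quadratic Lyapunov function~\cite{DayM99}. Recent work includes
balancing of bilinear time-delay systems~\cite{WanSY26}, greedy sampling for
parametric linear systems~\cite{BelCN26}, and the stability of exact minimal
realizations~\cite{PetORD26}. We know of no earlier result that gives stable,
structured, interpolating models with a quasi-optimal error bound from the
stability of the full model alone.

This paper provides such a result and determines its cost. Fix a structure such
as~\eqref{eqn:mech} or~\eqref{eqn:delay}, and a bound $\beta$ on the coefficient
matrices and the inverse mass matrix. Let $\kappa$ bound the gain from a forcing
term to the state, uniformly over parameters and admissible inputs. We prove
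three statements.
\begin{enumerate}
\item Any trial and test spaces can be enlarged by a factor of at most
  $\exp(O(\kappa\log^2\kappa))$ so that the projected model is stable. Its error
  is at most $O(\kappa^2)$ times the product of the best approximation errors
  of the two given spaces. We allow states that are neither excited nor observed
  to be appended before projecting (Theorem~\ref{thm:main}).
\item The time-domain error of this model is bounded by a multiple of a power
  $\Omega(1/\kappa)$ of a frequency-domain residual. A greedy choice of
  interpolation points reduces this residual at a guaranteed rate
  (Theorem~\ref{thm:points}).
\item There are first-order systems with eleven bilinear terms for which every
  stable matrix-interpolatory projection needs a factor
  $\exp(\Omega(\kappa/\log\kappa))$, whatever points are chosen and whatever
  states are appended (Theorem~\ref{thm:lower}).
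\end{enumerate}
Thus the choice of points alone cannot secure stability, a bounded enlargement
can, and the worst-case enlargement factor is $\exp(\kappa^{1+o(1)})$.

These are existence and complexity results, and we do not propose the
construction as a practical algorithm. The constants are independent of the
state dimension but depend on $\beta$, so they are not uniform under mesh
refinement of a stiff problem. Structure means the scalar frequency and
parameter functions in the model. Symmetry, definiteness and linear relations
among the coefficient matrices need not be retained.

Several ingredients have precedents. Approximating a stable operator by a
polynomial is in the spirit of the fading memory theorem~\cite{BoyC85}, although
we need a degree bound that is free of the dimension. We also use the
linearization of noncommutative polynomials~\cite{HelMS18} and the adjoint
correction of outputs~\cite{PieG00}. The idea that additional linear states can
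take the place of a nonquadratic Lyapunov function appears in the design of
switching compensators~\cite{BlaMM09}.

Section~\ref{sec:basics} fixes the setting. Section~\ref{sec:stable} constructs
the stable interpolants, and Section~\ref{sec:points} treats the choice of
points. Section~\ref{sec:example} contains the lower bound, and
Section~\ref{sec:conclusions} concludes.

\section{Mathematical preliminaries}
\label{sec:basics}

Fix an order $\nu\ge1$ and a parameter set $\M\subset\R^d$. A \emph{term} is a
function
\[
  h(s,\mu)=\theta(\mu)\,s^k e^{-\tau s},\qquad 0\le k\le\nu,\quad \tau\ge0,
\]
with an arbitrary $\theta\colon\M\to[-1,1]$. A system $G$ with $n$ states, $m$
inputs and $p$ outputs is given by matrix functions $\cK$,
$\cN_1,\dots,\cN_{m_0}$, $\cB$ and $\cC$. Each is a sum of terms multiplied by
constant \emph{coefficient matrices}, and $\cN_j=0$ for $m_0<j\le m$. The finite
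lists of terms form the \emph{structure}. We assume:
\begin{enumerate}[label=(S\arabic*)]
\item The list of $\cK$ contains $s^\nu$. The terms of the $\cN_j$ have $k<\nu$,
  and those of $\cB$ have $k=0$.
\item If the list of $\cK$ or of some $\cN_j$ contains $\theta s^ke^{-\tau s}$
  with $k\ge1$, then it also contains $\theta s^{k-1}e^{-\tau s}$.
\end{enumerate}
Condition (S2) can be met by adding lower-order terms with zero coefficient
matrices, which the reduced model may then use. The \emph{mass matrix} $M(\mu)$
is the coefficient of the undelayed power $s^\nu$ in $\cK(s,\mu)$. With bounded
affine parameter dependence, \eqref{eqn:mech} and~\eqref{eqn:delay} are of this
form.

Let $\partial$ be the time derivative, so that $e^{-\tau\partial}$ is a delay.
All signals vanish for $t<0$. The system is
\begin{equation}\label{eqn:sys}
  \cT x=\cB(\partial,\mu)u,\qquad y=\cC(\partial,\mu)x,\qquad
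  \cT=\cK(\partial,\mu)-\sum_{j=1}^{m_0}u_j(t)\,\cN_j(\partial,\mu).
\end{equation}
Fix a set $\mathbb U\subset[-1,1]^{m_0}$ that contains $0$. A locally square
integrable input is \emph{admissible} if $(u_1,\dots,u_{m_0})$ takes its values
in $\mathbb U$.

Our operators are causal, act on $L^2(0,\infty)$, and depend on $(u,\mu)$. We
write $\|\cdot\|$ for the supremum of the operator norm over all admissible $u$
and all $\mu\in\M$. \emph{Invertible} means having a causal inverse for which
this supremum is finite. The system is \emph{stable} if
$\cT(\partial+1)^{-\nu}$ is invertible. For $\beta\ge1$ and $\kappa\ge3$, let
$\Sigma(\beta,\kappa)$ be the class of stable systems of the given structure
whose coefficient matrices have spectral norm at most $\beta$ and for which
\[
  \sup_{\mu\in\M}\|M(\mu)^{-1}\|\le\beta,\qquad
  \|(\partial+1)^\nu\cT^{-1}\|\le\kappa .
\]
Throughout, $c$ denotes positive constants that depend only on the structure and
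on $\beta$. They may change from line to line. They never depend on $n$, $m$,
$p$, $\kappa$ or the chosen subspaces.

Taking $u=0$ shows that, for a stable system, $\cK(s,\mu)$ is nonsingular on
$\re s\ge0$ and $(s+1)^\nu\cK(s,\mu)^{-1}$ is bounded there. We will also use
exponential weights. A bounded causal operator $X$ extends to locally square
integrable signals, and $X_\lambda=e^{-\lambda t}Xe^{\lambda t}$ satisfies
\begin{equation}\label{eqn:weight}
  \|X_\lambda\|\le\|X\|\qquad\text{for }\re\lambda\ge0 .
\end{equation}
For real $\lambda>0$, this follows by integrating
$\int_0^T|Xf|^2\le\|X\|^2\int_0^T|f|^2$ against
$2\lambda e^{-2\lambda T}\,\mathrm dT$. The imaginary part of $\lambda$ acts by
a unitary conjugation. The map $X\mapsto X_\lambda$ respects products, replaces
$\partial$ by $\partial+\lambda$, and leaves multiplication by $u_j$ unchanged.

The \emph{projection} of $G$ with bases $V,W\in\C^{n\times r}$ is the system
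$\widehat G$ of order $r$ given by
\[
  \widehat\cK=W^\herm\cK V,\quad \widehat\cN_j=W^\herm\cN_jV,\quad
  \widehat\cB=W^\herm\cB,\quad \widehat\cC=\cC V .
\]
For points $\sigma_1,\dots,\sigma_k$ and a fixed parameter $\hat\mu$, which we
suppress, let
\begin{align*}
  V_1&=\cK(\sigma_1)^{-1}\cB(\sigma_1),&
  V_i&=\cK(\sigma_i)^{-1}\big[\cN_j(\sigma_{i-1})V_{i-1}\big]_{j=1}^m,\\
  W_1&=\cK(\sigma_k)^{-\herm}\cC(\sigma_k)^\herm,&
  W_i&=\cK(\sigma_{k-i+1})^{-\herm}
       \big[\cN_j(\sigma_{k-i+1})^\herm W_{i-1}\big]_{j=1}^m,
\end{align*}
where the brackets denote block rows. The $k$-th subsystem transfer function is
$G_k(\sigma_1,\dots,\sigma_k,\hat\mu)=\cC(\sigma_k)V_k$.

\begin{proposition}[{Matrix interpolation~\cite[Theorems~1 and~3]{BenGW21}}]
\label{prop:interp}
Let $\cK$ and $\widehat\cK$ be nonsingular at the points $(\sigma_i,\hat\mu)$.
\begin{enumerate}[label=(\alph*)]
\item If $\mspan(V)\supseteq\mspan([V_1,\dots,V_k])$, then $\widehat G_i=G_i$ at
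  $(\sigma_1,\dots,\sigma_i,\hat\mu)$ for $i\le k$.
\item If $\mspan(W)\supseteq\mspan([W_1,\dots,W_k])$, then $\widehat G_i=G_i$ at
  $(\sigma_{k-i+1},\dots,\sigma_k,\hat\mu)$ for $i\le k$.
\item If both inclusions hold and the parameter dependence is analytic at
  $\hat\mu$, then the first derivatives of $\widehat G_k$ and $G_k$ in all
  frequencies and parameters agree at $(\sigma_1,\dots,\sigma_k,\hat\mu)$.
\end{enumerate}
\end{proposition}

Let $G'$ be a possibly empty stable system of the same structure with $\cB=0$
and $\cC=0$. The direct sum $G\oplus G'$ has the same outputs and transfer
functions as $G$. Its matrices $V_i$ and $W_i$ are those of $G$ extended by zero
rows, and we identify the two. We call a projection of $G\oplus G'$ a
\emph{padded projection} of $G$. It has the structure of $G$, and
Proposition~\ref{prop:interp} applies to it without change.

\section{Stable structured interpolation}
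\label{sec:stable}

The plan is to multiply~\eqref{eqn:sys} by an approximate inverse before
projecting. The product is close to the identity, so all of its orthogonal
compressions are invertible. To recover the structure afterwards, we must build
the approximate inverse from boundedly many copies of the scalar operators that
already occur in the system.

For a number $\Lambda\ge1$, define the \emph{letters} $a_1,\dots,a_q$ as the
scalar operators
\[
  h(\partial,\mu)(\partial+\Lambda)^{-\nu}\quad(h\text{ in the list of }\cK),
  \qquad
  -u_j\,h(\partial,\mu)(\partial+\Lambda)^{-\nu}\quad
  (h\text{ in the list of }\cN_j).
\]
They have norm at most one and commute with constant matrices. For a word
$w=i_1\cdots i_k$, put $a_w=a_{i_1}\cdots a_{i_k}$. A \emph{polynomial} is a
finite sum $\sum_wa_wP_w$ with matrices $P_w$ that do not depend on $(u,\mu)$.
Its degree is the largest word length that occurs. A \emph{pencil} is a sum
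$\sum_ia_iL_i$, which we identify with its tuple of coefficients. By (S1), (S2)
and the binomial expansion of $(s+\Lambda)^\nu$, the identity is a fixed linear
combination of letters. Hence constant matrices are pencils.

The operator
\[
  L=\cT(\partial+\Lambda)^{-\nu}=\sum_{i=1}^qa_iL_i
\]
is a pencil whose coefficients are those of $\cK$ and the $\cN_j$. Conversely,
every square pencil defines functions $\cK$ and $\cN_j$ of the given structure.

\begin{lemma}[Polynomial inverse]\label{lem:poly}
There is a $\Lambda\ge1$, depending only on the structure and $\beta$, with the
following property. For every $G\in\Sigma(\beta,\kappa)$ there is a polynomial
$P$ of degree $\delta\le c\kappa\log^2\kappa$ such that
\[
  \|I-PL\|\le\tfrac12,\qquad \|I-LP\|\le\tfrac12,\qquad \|P\|\le c\kappa .
\]
Moreover, $\|s^\nu\cK(s,\mu)^{-1}\|\le c$ for $\re s\ge\Lambda$ and $\mu\in\M$.
\end{lemma}

\begin{proof}
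We shift the frequency in $\cT$ and keep the letters fixed:
\[
  L(\lambda)=\Big(\cK(\partial+\lambda,\mu)
  -\sum_ju_j\cN_j(\partial+\lambda,\mu)\Big)(\partial+\Lambda)^{-\nu}.
\]
By (S2), $L(\lambda)$ is a pencil whose coefficients are entire in $\lambda$,
and $L(0)=L$. We invert it at $\lambda=\Lambda$ and continue the inverse
analytically to $\lambda=0$.

\emph{Step 1: the point $\lambda=\Lambda$.} A term $\theta s^ke^{-\tau s}$
contributes an operator of norm at most $\beta e^{-\tau\Lambda}\Lambda^{k-\nu}$
to $L(\Lambda)$. Hence $\|L(\Lambda)-M(\mu)\|\to0$ as $\Lambda\to\infty$, at a
rate that depends only on the structure and $\beta$. Put
$Z=(q\beta)^{-2}M(\mu)^\herm$. This is a pencil, because each $\theta$ in
$M(\mu)$ is real and, by (S2), $\theta(\mu)(s+\Lambda)^\nu$ is a combination of
listed terms. The singular values of $M(\mu)$ lie in $[1/\beta,q\beta]$, so
$\|I-ZM\|\le1-(q\beta^2)^{-2}$. Fix $\Lambda$ so large that
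\[
  \|I-ZL(\Lambda)\|\le\varrho:=1-\tfrac12(q\beta^2)^{-2}.
\]
Then $\|L(\Lambda)^{-1}\|\le c$. For $u=0$, this is the last assertion of the
lemma. For $i_0\ge1$ put
\[
  P_0=\sum_{i<i_0}\big(I-ZL(\Lambda)\big)^iZ,\qquad
  R=\big(I-ZL(\Lambda)\big)^{i_0}.
\]
We have $P_0L(\Lambda)=I-R$ and $\|R\|\le\varrho^{i_0}$. The polynomial $P_0$
has degree less than $2i_0$, and $\|P_0\|,\|P_0^{-1}\|\le c$ uniformly in $i_0$.

\emph{Step 2: a disc of invertibility.} We have $\|L^{-1}\|\le\Lambda^\nu\kappa$.
For $\re\lambda\ge0$,
\[
  L(\lambda)=L_\lambda\,(\partial+\lambda+\Lambda)^\nu(\partial+\Lambda)^{-\nu}.
\]
If also $|\lambda|\le3\Lambda$, then $|s+\Lambda|\le4|s+\lambda+\Lambda|$ on
$\re s\ge0$, and~\eqref{eqn:weight} gives
$\|L(\lambda)^{-1}\|\le(4\Lambda)^\nu\kappa$. Since $\|L'(\lambda)\|\le c$ for
$|\lambda|\le3\Lambda$, a Neumann series extends this bound, with a factor two,
to $\re\lambda\ge-\alpha$ for some $\alpha=1/(c\kappa)\le1$. In particular,
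\begin{equation}\label{eqn:disc}
  \|L(\lambda)^{-1}\|\le c\kappa\qquad\text{for }|\lambda-\Lambda|\le\Lambda+\alpha .
\end{equation}

\emph{Step 3: continuation.} Let $\eta>0$ be a small constant, to be fixed
below. Choose the least $i_0$ with $\varrho^{i_0}\le\eta/\kappa^2$, and put
$F(\lambda)=P_0L(\lambda)+R$. Then $F(\Lambda)=I$. For small $\eta$, we have
$\|F(\lambda)^{-1}\|\le c\kappa$ on the disc in~\eqref{eqn:disc}, and
\[
  \|F(0)^{-1}P_0-L^{-1}\|=\|F(0)^{-1}RL^{-1}\|\le c\eta .
\]
Write $F(\lambda)=I+\sum_{k\ge1}(\lambda-\Lambda)^kF_k$ and
$F(\lambda)^{-1}=\sum_{k\ge0}(\lambda-\Lambda)^kY_k$. Each $F_k$ is $P_0$ times
a pencil. The recursion $Y_0=I$, $Y_k=-\sum_{i=1}^kF_iY_{k-i}$ shows that $Y_k$
is a polynomial of degree at most $2i_0k$. Cauchy's estimate gives
$\|Y_k\|\le c\kappa(\Lambda+\alpha)^{-k}$. Therefore
\[
  P=\sum_{k<k_0}(-\Lambda)^kY_kP_0
  \qquad\text{satisfies}\qquad
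  \|P-L^{-1}\|\le c\eta+c\kappa^2e^{-k_0/(c\kappa)} .
\]
Since $\|L\|\le c$, a sufficiently small $\eta$ and some
$k_0\le c\kappa\log\kappa$ give $\|L\|\,\|P-L^{-1}\|\le1/2$. This implies the
three norm bounds. The degree of $P$ is at most
$2i_0k_0\le c\kappa\log^2\kappa$.
\end{proof}

From now on $\Lambda$ is fixed as in the lemma. For matrices $V_0$ and $W_0$
with orthonormal columns, define the best approximation errors
\[
  \varepsilon(V_0)=\|(I-V_0V_0^\herm)(\partial+1)^\nu\cT^{-1}\cB\|,\qquad
  \varepsilon^*(W_0)=\|\cC\cT^{-1}(I-W_0W_0^\herm)\| .
\]
The first measures how far the exact trajectories are from $\mspan(V_0)$ in the
Sobolev norm of order $\nu$. The second measures how far the exact adjoint
trajectories are from $\mspan(W_0)$.

\begin{theorem}[Stable structured interpolation]\label{thm:main}
Let $G\in\Sigma(\beta,\kappa)$, and let $V_0\in\C^{n\times r_1}$ and
$W_0\in\C^{n\times r_2}$ have orthonormal columns, with $r_1,r_2\ge0$. There is
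a padded projection $\widehat G$ with $\mspan(V)\supseteq\mspan(V_0)$ and
$\mspan(W)\supseteq\mspan(W_0)$, of order
\[
  r\le\Gamma\,(r_1+r_2),\qquad
  \Gamma=\begin{cases}\exp(c\kappa\log^2\kappa)&\text{in general},\\
  \kappa^{c}&\text{if }m_0=0,\end{cases}
\]
that has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\widehat G$ is stable for the same sets $\M$ and $\mathbb U$. In
  particular, Proposition~\ref{prop:interp} applies at all points with
  $\re\sigma_i\ge0$ and $\hat\mu\in\M$.
\item For every admissible $u$, every $\mu\in\M$ and every $T>0$,
  \[
    \|y-\hat y\|_{L^2(0,T)}
    \le c\kappa^2\,\varepsilon(V_0)\,\varepsilon^*(W_0)\,\|u\|_{L^2(0,T)} .
  \]
\item If every nontrivial linear combination of $L_1,\dots,L_q$ has rank greater
  than $c(r+m+p)$, then no padding is needed. That is, $\widehat G$ is a
  projection of $G$ itself, with the same two inclusions.
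\end{enumerate}
\end{theorem}

\begin{proof}
Write the polynomial from Lemma~\ref{lem:poly} as $P=\sum_{w\in\cW}a_wP_w$. In
general, let $\cW$ consist of all words of length at most $\delta$. If $m_0=0$,
the letters commute, and we take only the nondecreasing words, of which there
are at most $(\delta+1)^q$. In both cases $|\cW|\le\Gamma$, and $\cW$ contains
all prefixes and suffixes of its elements.

\emph{The reduced model.} Introduce unknown signals $\xi$ and $\eta_w$,
$w\in\cW\setminus\{\emptyset\}$, with values in $\C^{r_1}$, and $\zeta_w$,
$w\in\cW$, with values in $\C^{r_2}$. Set $\eta_\emptyset=0$ and
\[
  z=V_0\xi+\sum_{w\in\cW}P_wW_0\zeta_w .
\]
For a forcing term $f$, consider the equations
\begin{align}
  V_0^\herm P_w(LV_0\xi-f)+\sum_{i:\,wi\in\cW}a_i\eta_{wi}-\eta_w&=0,
    &&w\in\cW,\label{eqn:r1}\\
  \zeta_{iw}-a_i\zeta_w&=0,&&iw\in\cW,\label{eqn:r2}\\
  W_0^\herm(Lz-f)&=0.\label{eqn:r3}
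\end{align}
With $\hat z=(\xi,\eta,\zeta)$, they read $\widehat L\hat z=Uf$, and
$z=X\hat z$. Here $\widehat L$ is a square pencil of size $r=|\cW|(r_1+r_2)$,
and $U$ and $X$ are constant matrices. Let $\widehat G$ be the system with
pencil $\widehat L$, input function $\widehat\cB=U\cB$ and output function
$\widehat\cC=\cC X$. Its state is $(\partial+\Lambda)^{-\nu}\hat z$.

\emph{It is a padded projection.} Consider the pencil $\Delta=\widehat L-ULX$.
By inspection of~\eqref{eqn:r1}--\eqref{eqn:r3}, its coefficients vanish in the
columns of $\xi$ and in the rows of~\eqref{eqn:r3}. Let $J_1$ and $J_2$ be the
$r\times r$ coordinate projectors that annihilate these columns and rows,
respectively, so that $\Delta=J_2\Delta J_1$. We pad with the pencil
$\left[\begin{smallmatrix}I&\Delta\\0&I\end{smallmatrix}\right]$, which is
invertible. Then
\[
  \underbrace{\begin{bmatrix}U&J_2&0\end{bmatrix}}_{W^\herm}
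  \begin{bmatrix}L&0&0\\0&I&\Delta\\0&0&I\end{bmatrix}
  \underbrace{\begin{bmatrix}X\\0\\J_1\end{bmatrix}}_{V}
  =ULX+J_2\Delta J_1=\widehat L ,
\]
and the projected input and output functions are $U\cB$ and $\cC X$. The columns
of $V$ that belong to $\xi$ form $V_0$. The rows of $W^\herm$ that belong
to~\eqref{eqn:r3} form $W_0^\herm$.

\emph{Part (a).} Eliminate the $\eta_w$ from~\eqref{eqn:r1}, starting with the
longest words. Equation~\eqref{eqn:r2} gives $\zeta_w=a_w\zeta_\emptyset$. What
remains is
\begin{equation}\label{eqn:core}
  (V_0^\herm PLV_0)\,\xi=V_0^\herm Pf,\qquad
  (W_0^\herm LPW_0)\,\zeta_\emptyset=W_0^\herm(f-LV_0\xi).
\end{equation}
Both operators on the left are within distance $1/2$ of the identity, so they
are invertible. If $Uf$ is replaced by an arbitrary right-hand side, the same
finite elimination applies and changes only the forcing terms
in~\eqref{eqn:core}. Hence $\widehat L$ is invertible and $\widehat G$ is
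stable.

\emph{Part (b).} Put
\[
  S_V=V_0(V_0^\herm PLV_0)^{-1}V_0^\herm P,\qquad
  S_W=PW_0(W_0^\herm LPW_0)^{-1}W_0^\herm .
\]
Both have norm at most $2\|P\|\le c\kappa$. By~\eqref{eqn:core},
$z=S_Vf+S_W(I-LS_V)f$, and therefore
\[
  L^{-1}f-z=L^{-1}(I-LS_W)\,L\,(I-S_VL)L^{-1}f .
\]
Since $W_0^\herm(I-LS_W)=0$ and $(I-S_VL)V_0=0$, we may insert two orthogonal
projectors. With $f=\cB u$, this gives
\[
  y-\hat y=\big[\cC\cT^{-1}(I-W_0W_0^\herm)\big]\,
  \big[(I-LS_W)L(I-S_VL)\big]\,
  \big[(I-V_0V_0^\herm)L^{-1}\cB\big]u .
\]
The three factors have norms at most $\varepsilon^*(W_0)$, $c\kappa^2$ and
$\Lambda^\nu\varepsilon(V_0)$. By causality, the bound holds on every interval
$(0,T)$.

\emph{Part (c).} We use the standard argument for locally linearly dependent
operators~\cite{BreS99}. Let $\cF$ be spanned by the columns of all $L_iX$ and
of the coefficients of $\cB$. Let $\mathcal Z$ be the common kernel of all
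$UL_i$ and of the coefficients of $\cC$. The dimension of $\cF$ and the
codimension of $\mathcal Z$ are at most $c(r+m+p)$. We successively choose
$x_1,\dots,x_r\in\mathcal Z$ such that the $qr$ vectors $L_ix_k$ are linearly
independent modulo $\cF$.

At a given step, let $\cF'$ be spanned by $\cF$ and the vectors $L_ix_k$ found
so far. Take $x\in\mathcal Z$ that maximizes the dimension of
$\cF''=\cF'+\mspan\{L_1x,\dots,L_qx\}$. Suppose that a nontrivial combination
$L_*$ of the $L_i$ satisfies $L_*x\in\cF'$. If $L_*x'\notin\cF''$ for some
$x'\in\mathcal Z$, then $x+tx'$ yields a larger dimension for small $t\neq0$.
Hence $L_*\mathcal Z\subseteq\cF''$ and
$\operatorname{rank}L_*\le c(r+m+p)$, contrary to the assumption. So $x$ can be
taken as the next vector.

Put $X'=[x_1,\dots,x_r]$ and write $\Delta=\sum_ia_i\Delta_i$. By independence,
there is a matrix $U'$ with $U'\cF=0$ and $U'L_iX'=\Delta_i$ for all $i$. The
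bases $V=X+X'J_1$ and $W^\herm=U+J_2U'$ give $W^\herm LV=\widehat L$,
$W^\herm\cB=U\cB$ and $\cC V=\cC X$. They contain $V_0$ and $W_0^\herm$ as
before.
\end{proof}

\begin{remark}
The spaces in Theorem~\ref{thm:main} are arbitrary. They may collect
interpolation vectors from many frequency and parameter points, including those
for Hermite interpolation in~\cite{BenGW21}. They may also contain optimal
subspaces. Let $d_k$ and $d_k^*$ be the minima of $\varepsilon$ and
$\varepsilon^*$ over subspaces of dimension $k$. Then there is a stable
structured model of order at most $4\Gamma k$ with error gain at most
$c\kappa^2d_kd_k^*$ whose bases also contain any $k$ prescribed right and $k$
prescribed left interpolation vectors.
\end{remark}

\begin{remark}
If $G$, $V_0$ and $W_0$ are real, then $P$ and $\widehat G$ are real.
\end{remark}

\section{Choosing interpolation points}
\label{sec:points}

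Theorem~\ref{thm:main} turns the choice of points into a pure approximation
problem, that of making $\varepsilon(V_0)$ small. This is a time-domain
quantity. We cannot bound it by summing the Volterra series directly, because
under our assumptions that series need not converge on the infinite time
horizon. Instead, we sum it with an exponential weight and then remove the
weight by analytic continuation.

By Lemma~\ref{lem:poly} and (S1), there is a constant $\gamma>0$, depending only
on the structure and $\beta$, such that
$\|s\,\cN_j(s,\mu)\cK(s,\mu)^{-1}\|\le\gamma/2$ for $\re s\ge\Lambda$. Let
$\cS\subset\C^n$ be the set of all vectors
\begin{equation}\label{eqn:snap}
  v=\sigma_k^\nu\,\frac{\sigma_1\cdots\sigma_{k-1}}{\gamma^{k-1}}\;
  \cK(\sigma_k)^{-1}\cN_{j_{k-1}}(\sigma_{k-1})\cK(\sigma_{k-1})^{-1}\cdots
  \cN_{j_1}(\sigma_1)\cK(\sigma_1)^{-1}\cB(\sigma_1)\,b ,
\end{equation}
where $k\ge1$, $\re\sigma_i=\Lambda$, $b\in\C^m$ is a unit vector, and all
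factors are evaluated at one $\mu\in\M$. These are scaled interpolation vectors,
since $v\in\mspan(V_k)$. They satisfy $\|v\|\le c\,2^{-k}$. Define the residual
\[
  \phi(V_0)=\sup_{v\in\cS}\dist\big(v,\mspan(V_0)\big).
\]
The \emph{greedy selection} starts from the zero space. In each step it picks a
$v\in\cS$ whose distance from the current space is at least half the current
residual. It then adds $v$ and the $k-1$ vectors that belong to the initial
segments $(\sigma_1,\dots,\sigma_i)$, $i<k$. For $m=1$, these are exactly the
vectors required in Proposition~\ref{prop:interp}(a).

\begin{theorem}[Time-domain error of greedy interpolation]\label{thm:points}
Let $G\in\Sigma(\beta,\kappa)$.
\begin{enumerate}[label=(\alph*)]
\item There is an exponent $\vartheta$ with $1/(c\kappa)\le\vartheta\le1$ such
  that $\varepsilon(V_0)\le c\kappa\,\phi(V_0)^\vartheta$ for every $V_0$.
\item Suppose that $\cS$ lies within distance $\epsilon\in(0,1/2]$ of a subspace
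  of dimension $\rho\ge1$. Within $2\rho$ steps, the greedy selection reaches a
  space for which Theorem~\ref{thm:main}, with $r_2=0$, gives a stable model of
  order at most $c\,\Gamma\rho\log(1/\epsilon)$ with
  \[
    \|y-\hat y\|_{L^2(0,T)}\le c\kappa^4\epsilon^{\vartheta/2}\|u\|_{L^2(0,T)}
  \]
  for all admissible $u$, all $\mu\in\M$ and all $T>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $Q=I-V_0V_0^\herm$, $\phi=\phi(V_0)$ and
\[
  \Psi(\lambda)=Q\,L_\lambda^{-1}\,\cB(\partial+\lambda,\mu).
\]
Here $L_\lambda$ is obtained from $L$ by replacing every $\partial$ with
$\partial+\lambda$. It is analytic in $\lambda$, with derivative bounded by $c$,
on $\re\lambda\ge-1/2$. By~\eqref{eqn:weight} and a Neumann series, $\Psi$ is
analytic and bounded by $c\kappa$ on $\re\lambda\ge-\alpha$, for some
$\alpha=1/(c\kappa)$. Also, $\varepsilon(V_0)\le\|\Psi(0)\|$.

Let $\omega=1+(m_0\gamma)^2$ and $\lambda_0=\Lambda+\omega$. We claim that
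$\|\Psi(\lambda_0)\|\le c\phi$. By unitary conjugation, the same bound then
holds on the line $\re\lambda=\lambda_0$. The three lines theorem then proves
(a) with $\vartheta=\alpha/(\alpha+\lambda_0)$.

At the shift $\lambda_0$, the operator $\sum_ju_j\cN_j\cK^{-1}$ has norm at most
$m_0\gamma/(2\lambda_0)\le1/2$, so we may expand in it. Up to a scalar
multiplier on the left of norm at most $2^\nu$, the operator $\Psi(\lambda_0)$
is the sum over $k$ and $j_1,\dots,j_{k-1}$ of
\begin{equation}\label{eqn:term}
  A_k(\partial+\lambda_0)\,u_{j_{k-1}}A_{k-1}(\partial+\lambda_0)\cdots
  u_{j_1}A_1(\partial+\lambda_0).
\end{equation}
Here $A_k(s)=Qs^\nu\cK(s)^{-1}$ and $A_i(s)=\cN_{j_i}(s)\cK(s)^{-1}$ for $i<k$,
except that $A_1$ carries the additional right factor $\cB(s)$. The definition
of $\phi$ and the maximum principle in $\sigma_k$ give
\begin{equation}\label{eqn:symbol}
  \|A_k(\sigma_k)\cdots A_1(\sigma_1)\|\le\phi\prod_{i<k}\frac{\gamma}{|\sigma_i|}
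  \qquad\text{for }\re\sigma_k\ge\Lambda,\quad \re\sigma_i=\Lambda\ \ (i<k).
\end{equation}
For $k=1$, the operator~\eqref{eqn:term} therefore has norm at most $\phi$.

Let $k\ge2$. For $i<k$, the function $A_i$ is analytic and $O(1/|s|)$ on
$\re s\ge\Lambda$. Hence $A_i(\partial+\lambda_0)$ is convolution with
$e^{-\omega t}g_i(t)$, where $g_i\in L^2(0,\infty)$ has Laplace transform
$A_i(\Lambda+\cdot)$. Applied to a signal $f$, the operator~\eqref{eqn:term}
gives
\[
  A_k(\partial+\lambda_0)\int_{\R_+^{k-1}}e^{-\omega|\mathbf t|}\,
  g(\mathbf t)\,f_{\mathbf t}\,\mathrm d\mathbf t,
  \qquad g(\mathbf t)=g_{k-1}(t_{k-1})\cdots g_1(t_1),
\]
where $|\mathbf t|=\sum_it_i$. The signal $f_{\mathbf t}$ is a delayed copy of
$f$ multiplied by delayed inputs, so $\|f_{\mathbf t}\|_{L^2}\le\|f\|_{L^2}$.
For every unit vector $e$ and every $\sigma$ with $\re\sigma=\lambda_0$,
Plancherel's theorem and~\eqref{eqn:symbol} give
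\[
  \int\|e^\herm A_k(\sigma)g(\mathbf t)\|^2\,\mathrm d\mathbf t
  \le\phi^2\Big(\frac{\gamma^2}{2\Lambda}\Big)^{k-1}.
\]
Now take the Fourier transform in time, apply the Cauchy--Schwarz inequality in
$\mathbf t$ at each frequency, and integrate over the frequency. Since
$\int e^{-2\omega|\mathbf t|}\,\mathrm d\mathbf t=(2\omega)^{1-k}$, the norm
of~\eqref{eqn:term} is at most $\phi\,(\gamma/(2\sqrt{\Lambda\omega}))^{k-1}$.
There are $m_0^{k-1}$ terms for each $k$, so their total norm is at most
$2\phi$. This proves the claim.

(b) We use the volume argument for greedy algorithms~\cite{DeVPW13}. Let
$\phi$ be the residual after $2\rho$ steps, and let $Y$ have the $2\rho$
selected vectors as its columns. We may assume $\phi>0$. Each column has
distance at least $\phi/2$ from the span of the earlier ones. Hence the product
of the singular values of $Y$ is at least $(\phi/2)^{2\rho}$. The squares of all
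singular values sum to at most $2\rho c^2$, and the squares of the $\rho$
smallest sum to at most $2\rho\epsilon^2$. By the inequality of arithmetic and
geometric means, the product is at most $(2c\epsilon)^\rho$. Thus
$\phi\le c\sqrt\epsilon$.

Stop at the first step at which this bound holds. Every vector selected until
then has norm at least $\sqrt\epsilon/c$, and so has $k\le c\log(1/\epsilon)$.
The space therefore has dimension at most $c\rho\log(1/\epsilon)$. Apply
Theorem~\ref{thm:main}, using Part (a) and $\varepsilon^*\le c\kappa$.
\end{proof}

\section{A worst-case example}
\label{sec:example}

We now show that the exponential factor in Theorem~\ref{thm:main} is necessary.
This is already so without parameters or delays, for the structure
\begin{equation}\label{eqn:first}
  E\dot x=Ax+\sum_{j=1}^{11}u_jN_jx+Bu,\qquad y=Cx,\qquad
  \mathbb U=[0,1]^{11}.
\end{equation}
In this section all constants $c$ are absolute.

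\begin{theorem}[Cost of stability]\label{thm:lower}
For every $\ell\ge2$ there is a real system of the form~\eqref{eqn:first} in
$\Sigma(2,c\,\ell\log\ell)$, with $m,p\le c\ell^2$, that has the following
property. Suppose that a stable padded projection of order $r$ satisfies
\[
  \mspan(V)\supseteq\mspan\big(\cK(\sigma)^{-1}B\big)
  \qquad\text{or}\qquad
  \mspan(W)\supseteq\mspan\big(\cK(\sigma)^{-\herm}C^\herm\big)
\]
for at least one point $\sigma$. Then $r\ge2^{\ell/4-1/2}$.

Consequently, for this structure, $\beta=2$ and large $\kappa$, the least factor
$\Gamma$ for which Theorem~\ref{thm:main}(a) holds satisfies
\[
  \frac{\kappa}{c\log\kappa}\le\log\Gamma\le c\kappa\log^2\kappa .
\]
\end{theorem}

In the example, a pulse travels around a cycle under the control of the inputs.
The visible coordinates alone amplify it by up to $3/2$ per round. The hidden
coordinates supply a correction that keeps the gain at most one. To do so, they
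must compute the sign $(-1)^{a\cdot b}$ from two bit strings encoded in the
input. A small model cannot always get this sign right, because of the following
theorem.

\begin{proposition}[Forster~\cite{For02}]\label{prop:forster}
If a real matrix $(\zeta_{a,b})_{a,b\in\{0,1\}^\ell}$ satisfies
$(-1)^{a\cdot b}\zeta_{a,b}>0$ for all $a,b$, then its rank is at least
$2^{\ell/2}$.
\end{proposition}

\subsection{The full-order system}

We compare bit strings by small-bias fingerprints~\cite{BuhCWW01,NaoN93}. Strings
are added modulo two. Choose $\chi_1,\dots,\chi_{100\ell}\in\{0,1\}^{3\ell}$
such that
\begin{equation}\label{eqn:bias}
  \Big|\frac1{100\ell}\sum_j(-1)^{\chi_j\cdot w}\Big|\le\frac14
  \qquad\text{for all }w\in\{0,1\}^{3\ell}\setminus\{0\}.
\end{equation}
Such strings exist: by Hoeffding's inequality, a random choice fails with
probability at most $2\cdot8^\ell e^{-100\ell/32}<1$. For $k\le3\ell$, let $D_k$
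be the diagonal matrix whose $j$-th entry is $(-1)^{\chi_{j,k}}$. Let
$\psi\in\R^{100\ell}$ be the unit vector with equal positive entries. On
$\R^{2^\ell}$, with basis $e_a$, $a\in\{0,1\}^\ell$, define orthogonal matrices
as follows. For $i\le\ell$, the matrix $H_i=H_{2\ell+i}$ flips the $i$-th bit of
the index $a$, and $H_{\ell+i}e_a=(-1)^{a_i}e_a$.

The state space is an orthogonal sum of $\Theta=4\ell+2$ layers, indexed modulo
$\Theta$. Layer $0$ is $\R$. Layers $1,\dots,3\ell+1$ consist of pairs
$(\sfp,\sfh)\in\R^{100\ell}\times\R^{2^\ell}$. The remaining $\ell$ layers
consist of pairs $(\sfp,\sfz)\in\R^{100\ell}\times\R$. We call the coordinates
$\sfh$ \emph{hidden} and all others \emph{visible}. Let the columns of $W_*$ be
the $O(\ell^2)$ visible coordinate vectors.

For a symbol $g=(g_1,g_2)\in\{0,1\}^2$ or $g=\star$, define the transition from
layer $k$ to layer $k+1$ by
\[
\begin{array}{lll}
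  k=0, & g\ne\star: & x\mapsto(x\psi,\ xe_0),\\[2pt]
  1\le k\le3\ell, & g\ne\star: &
    (\sfp,\sfh)\mapsto(D_k^{g_1}\sfp,\ H_k^{g_1}\sfh),\\[2pt]
  k=3\ell+1, & g=\star: & (\sfp,\sfh)\mapsto(\sfp,\ e_0^\trans\sfh),\\[2pt]
  k=3\ell+1+i,\ \ 1\le i\le\ell, & g\ne\star: &
    (\sfp,\sfz)\mapsto
    \big(D_i^{g_1}D_{\ell+i}^{g_2}D_{2\ell+i}^{g_1}\sfp,\ (-1)^{g_1g_2}\sfz\big).
\end{array}
\]
For $i=\ell$, the last map is followed by
$(\sfp,\sfz)\mapsto\frac12(3\psi^\trans\sfp-\sfz)$, which leads to layer $0$.
All transitions not listed are zero.

Consider a full loop from layer $0$ to itself that uses only listed transitions.
Let $(a,b,a')\in\{0,1\}^{3\ell}$ be the bits $g_1$ used for $1\le k\le3\ell$,
and let $(\tilde a_i,\tilde b_i)$ be the last $\ell$ symbols. The loop
multiplies by
\[
  \frac32\cdot\frac1{100\ell}\sum_j
  (-1)^{\chi_j\cdot(a+\tilde a,\;b+\tilde b,\;a'+\tilde a)}
  -\frac12\,\delta_{a,a'}\,(-1)^{a\cdot b+\tilde a\cdot\tilde b}.
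\]
This equals $1$ if $(a,b,a')=(\tilde a,\tilde b,\tilde a)$. Otherwise,
by~\eqref{eqn:bias}, its modulus is at most $3/8+1/2<1$. The first transition of
a loop has norm at most $\sqrt2$, the last has norm at most $\sqrt{10}/2$, and
all others have norm at most one. Hence
\begin{equation}\label{eqn:paths}
  \text{every product of consecutive transitions has norm at most }\sqrt5 .
\end{equation}

For a parity $\pi\in\{0,1\}$ and a symbol $g$, let $R_{\pi,g}$ map each layer of
parity $\pi$ to the next layer by the transition with symbol $g$, and let it be
the identity on the other layers. Let $R_\circ$ be the orthogonal projector onto
layer $0$. Enumerate these eleven idempotent matrices as $R_1,\dots,R_{11}$, and
set
\[
  E=I,\qquad A=-\alpha I,\qquad N_j=R_j-I,
\]
where
\[
  \epsilon=\frac1{360\,\Theta},\qquad \tau=\log\frac1\epsilon,\qquad
  \alpha=\frac{\log(5/4)}{(\Theta+1)\tau}.
\]
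Note that $\|N_j\|\le2$. We call this the \emph{basic system}. The system in
Theorem~\ref{thm:lower} is the direct sum of the basic system and its transpose.
Its output matrix is $C=(W_*\oplus W_*)^\trans$, and $B$ consists of eleven zero
columns followed by $C^\trans$.

\subsection{Stability and the order bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the full system is stable.} Fix an admissible input and a time
interval of length $t$. Consider the Markov chain on the layers that jumps from
$k$ to $k+1$ at rate $\sum_gu_{\pi,g}$, where $\pi$ is the parity of $k$. Let
$\Pi$ be its transition matrix over the interval. The columns of $\Pi$ sum to
one. Since $\Pi$ is invariant under a shift by two layers, its rows sum to at
most two. Hence $\|\Pi\|\le\sqrt2$.

Let $\Phi$ be the transition matrix of the basic system over the same interval.
Expand $\Phi$ in the off-diagonal blocks by repeated variation of constants. The
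diagonal blocks of the generator are multiples of the identity, so each term is
an integral of products of consecutive transitions with nonnegative weights.
Apart from the factor $e^{-\alpha t}$ and additional damping by $u_\circ$, these
are the weights in the same expansion of $\Pi$. By~\eqref{eqn:paths}, the block
$(k',k)$ of $\Phi$ has norm at most $\sqrt5\,e^{-\alpha t}\,\Pi_{k',k}$.
Therefore $\|\Phi\|\le\sqrt{10}\,e^{-\alpha t}$.

Reversing the input in time gives the same bound for the transposed system. So
$\cT x=f$ implies $\|x\|_{L^2}\le\sqrt{10}\,\alpha^{-1}\|f\|_{L^2}$, and the
equation bounds $\dot x$ in turn. The system thus lies in $\Sigma(2,\kappa)$
with $\kappa\le c/\alpha\le c\,\ell\log\ell$.

\emph{Step 2: what stability of the reduced model implies.} The function
$(s+1)(s\widehat E-\widehat A)^{-1}$ is bounded as $s\to+\infty$, so
$\widehat E$ is nonsingular. Let $\hat x$ solve the reduced equation without
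forcing. Applying the stability estimate to $\hat x(t)-e^{-t}\hat x(0)$ shows
that $\sup_t|\hat x(t)|$ is bounded by a multiple of $|\hat x(0)|$, uniformly in
the input. We will use only these two properties: $\widehat E$ is nonsingular,
and the transition matrices are uniformly bounded. Both pass to the model with
matrices $\widehat E^\herm,\widehat A^\herm,\widehat N_j^\herm$. Indeed, its
transition matrices are $\widehat E^{-\herm}\widehat\Phi^\herm\widehat E^\herm$,
where $\widehat\Phi$ belongs to the time-reversed input.

Since $\cK(\sigma)=(\sigma+\alpha)I$, the hypothesis says that $\mspan(V)$ or
$\mspan(W)$ contains the visible coordinates of both summands. Passing to
conjugate transposes exchanges $V$ with $W$ and exchanges the two summands. We
may therefore assume that $\mspan(W)$ contains the visible coordinates of the
basic system. That is, $JW^\herm=W_*^\trans$ for some $J$, where $W_*$ is
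extended by zero rows.

\emph{Step 3: the visible dynamics.} For an unforced reduced solution $\hat x$,
put
\[
  v(t)=e^{\alpha t}W_*^\trans V\hat x(t)=e^{\alpha t}J\widehat E\hat x(t).
\]
The matrix $J$ has full row rank, so $v(0)$ can be prescribed freely. A
\emph{step in mode $j$} is an interval of length $\tau$ on which $u_j=1$ and all
other inputs vanish. Let $\bar R_j=W_*^\trans R_jW_*$, which is again
idempotent. Let $e_{\sfz}$ be the coordinate vector of $\sfz$ in layer
$3\ell+2$, and let $e_\circ$ be that of layer $0$.

Multiply the reduced equation by $J$. In mode $j$, we obtain
$\dot v=(\bar R_j-I)v$ plus a contribution of the hidden coordinates of
$V\hat x$. This contribution occurs only in the mode that contains the
transition $(3\ell+1,\star)$. It is then a multiple of $e_{\sfz}$, and in that
mode $\bar R_je_{\sfz}=e_{\sfz}$. Hence a step acts as
\begin{equation}\label{eqn:step}
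  v\mapsto\big((1-\epsilon)\bar R_j+\epsilon I\big)v+\zeta e_{\sfz}.
\end{equation}
In the exceptional mode, $\zeta$ is a fixed linear function of
$e^{\alpha t}\hat x(t)$ at the start of the step. In all other modes $\zeta=0$.

Let $|v|_1$ be the sum of the Euclidean norms of the layers of $v$. In this
norm, every product of at most $\Theta$ matrices $\bar R_{\pi,g}$ has norm at
most $2$. Indeed, the only visible transition of norm greater than one is the
last, and each layer passes through it at most once. A product of at most
$\Theta$ matrices $(1-\epsilon)\bar R_{\pi,g}+\epsilon I$ is a convex
combination of such products. It therefore has norm at most $2$, and it differs
from the product with $\epsilon=0$ by at most $4\Theta\epsilon$.

\emph{Step 4: one round.} For $a,b\in\{0,1\}^\ell$, the \emph{round $(a,b)$}
consists of $\Theta$ steps with alternating parities $0,1,0,\dots$, followed by
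one step in mode $\circ$. The symbols of the first $\Theta$ steps are
\[
  (0,0),\quad (a_i,0)_{i\le\ell},\quad (b_i,0)_{i\le\ell},\quad
  (a_i,0)_{i\le\ell},\quad \star,\quad (a_i,b_i)_{i\le\ell}.
\]
For $\epsilon=0$ and $\zeta=0$, these $\Theta$ steps send $e_\circ$ to
$\frac32e_\circ$, and the last $\ell$ of them send $e_{\sfz}$ to
$-\frac12(-1)^{a\cdot b}e_\circ$. Suppose that, at the start of the round,
\begin{equation}\label{eqn:cone}
  v=xe_\circ+w,\qquad x\neq0,\qquad |w|_1\le|x|/20 .
\end{equation}
Let $\zeta=\zeta(a,b)$ be the number in~\eqref{eqn:step} during the step with
symbol $\star$. By Step 3, after $\Theta$ steps we have $v=x_*e_\circ+w_*$ with
\[
  x_*=\tfrac12\big(3x-(-1)^{a\cdot b}\zeta\big),\qquad
  |w_*|_1\le\tfrac1{10}|x|+4\Theta\epsilon\,(|x|+|\zeta|).
\]

Fix the reduced state at the start of the round. Before the symbol $\star$, the
model reads $a$, then $b$, then $a$ again. Hence
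\[
  \zeta(a,b)=\Phi_3(a)\,\Phi_2(b)\,\Phi_1(a)
\]
with factors of sizes $1\times r$, $r\times r$ and $r\times1$. This is a sum of
$r^2$ products of a function of $a$ and a function of $b$. So the real matrix
with entries $\re(\zeta(a,b)/x)$ has rank at most $2r^2$.

Assume that $r<2^{\ell/4-1/2}$, that is, $2r^2<2^{\ell/2}$. By
Proposition~\ref{prop:forster}, there is a pair $(a,b)$ with
$(-1)^{a\cdot b}\re(\zeta/x)\le0$. For this round,
$4|x_*|^2\ge9|x|^2+|\zeta|^2$. It follows that $|x|\le\frac23|x_*|$ and
$|\zeta|\le2|x_*|$, and therefore
\[
  |w_*|_1\le\big(\tfrac1{15}+12\,\Theta\epsilon\big)|x_*|=\tfrac1{10}|x_*| .
\]
The final step in mode $\circ$ leaves layer $0$ unchanged and multiplies the
other layers by $\epsilon$. After it, \eqref{eqn:cone} holds again, with a new
amplitude $x'$ that satisfies $|x'|\ge0.9\,|x_*|\ge1.35\,|x|$.

\emph{Step 5: conclusion.} Start from $v(0)=e_\circ$ and choose one round after
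another in this way. This defines an admissible input. The weight $e^{\alpha t}$
grows by $5/4$ per round, and $1.35/1.25>1$. Hence $\hat x$ is unbounded, which
contradicts Step 2. Thus $r\ge2^{\ell/4-1/2}$.

For the last assertion, given a large $\kappa$, take the largest $\ell$ with
$c\,\ell\log\ell\le\kappa$. Then $\ell\ge\kappa/(c\log\kappa)$. With
$V_0=W_*\oplus W_*$ and $r_2=0$, we obtain $\Gamma\ge2^{\ell/4}/(c\ell^2)$. The
upper bound is Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} covers every projection that satisfies the subspace
condition in Proposition~\ref{prop:interp}(a) or (b). It does not say that every
stable system matching finitely many transfer function values is large. For
example, values of $G_1$ can be matched by a model with no bilinear terms.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

For the differential and delay structures considered here, uniform stability of
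a parametric bilinear system suffices for the existence of stable structured
interpolants. They come with a time-domain error bound of product form, and
their order exceeds the number of interpolation vectors by a factor that depends
only on the structure, the coefficient bound and the stability constant. With
stability secured, a greedy choice of frequency and parameter points controls
the error for all admissible inputs. For padded projections, the worst-case
factor is at most polynomial in $\kappa$ for linear systems and is
$\exp(\kappa^{1+o(1)})$ for the bilinear structure~\eqref{eqn:first}. It remains
open whether the bounds can be made uniform for stiff discretizations, and
whether symmetry and definiteness of the coefficient matrices can be retained as
well.

\end{document}
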